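# Finite Sample Limits of Average-Reward TD Learning: The Price of a Nearly Constant Feature

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Zhang and Maguluri showed that average-reward TD($\lambda$) with linear function approximation reaches parameter error $\epsilon$ from $\tilde O(\Delta^{-4}\epsilon^{-2})$ samples, where $\Delta$ is the spectral gap of its drift. We determine how far this bound can be improved in $\Delta$, $\epsilon$ and the number of features $d$. Fix $\lambda$ and a bound on the mixing time. Let the TD fixed point have norm at most one, let $\Delta$ and $\epsilon$ be small, and let $2\le d\le 1/\Delta$. In the worst case, the best-tuned algorithm needs

$$\Theta\Big(\frac{d}{\Delta\epsilon^2}+\frac{1}{\Delta^2\epsilon}\Big)$$

samples to reach root-mean-square error $\epsilon$, whereas the minimax complexity is the first term alone. The lower bound covers every deterministic single time-scale schedule with steps in $[0,1]$, monotone or not, every initialization, and every fixed convex averaging of the iterates. Its second term comes from a four-state example in which the all-ones vector is close to the span of two features. For the same class of tunings, the best $\Delta$-free rate for the squared value error after $T$ steps is $\Theta(T^{-1/2})$.

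## 1 Introduction

Average-reward TD($\lambda$) [2] is the basic method for evaluating a policy in a system that runs indefinitely. Its target, the differential value function, is defined only up to an additive constant. The first finite sample analysis, by Zhang, Zhang and Maguluri [1], handles this constant by a dichotomy. If the all-ones vector lies in the span of the features, the corresponding direction is projected away. Otherwise no projection is needed. In both cases the drift has a positive gap $\Delta$, and $\tilde O(\Delta^{-4}\epsilon^{-2})$ samples suffice.

Later work obtained quadratic dependence on related condition numbers by changing the algorithm [5, 6]. We ask about the original method. *How many samples does TD($\lambda$) need when it is tuned as well as possible?*

The answer is decided at the boundary between the two cases of [1]. On a single trajectory, TD can drift along the constant direction at a speed proportional to the squared step size. When that direction is projected away, the drift is invisible. When a feature is only nearly constant, the drift becomes a real error, and only a weak restoring force opposes it.

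### 1.1 Contributions and Summary of Our Techniques

Throughout this summary, $\lambda$ and the mixing time are fixed, and the TD fixed point has norm at most one.

**Lower Bound Results.** For every small $\Delta$, we construct two four-state problems with two features and no approximation error. On one of them, the mean-square error after $T$ steps is $\Omega(\min\{1,\Delta^{-4}T^{-2}\})$. This holds for all deterministic single time-scale schedules with steps in $[0,1]$, with or without iterate averaging. A least-squares estimator has error $O(d/(\Delta T))$. Thus, with two features and a small constant accuracy, TD needs order $\Delta^{-2}$ samples where order $\Delta^{-1}$ suffice.

**Lower Bound Analysis.** Consecutive TD errors share a state. If consecutive step sizes are comparable, the noise from that state cancels to first order but leaves a bias. If the step size drops sharply, as in data dropping, the bias shrinks but the noise no longer cancels. We show that every schedule that forgets its initialization pays one of these two costs. A weighted norm on the Fourier–Walsh coefficients of the iterates controls the remainders uniformly in time and in $\Delta$.

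**Upper Bound Results.** With equal step sizes for the reward and parameter updates, one non-increasing schedule attains error $O(d/(\Delta T)+\Delta^{-4}T^{-2})$ on every irreducible aperiodic chain. For small $\Delta$ and $2\le d\le1/\Delta$, this matches our lower bounds without logarithmic factors. We also obtain matching $\Delta$-free bounds of order $T^{-1/2}$ for the squared value error.

**Upper Bound Analysis.** Subtracting a multiple of the average-reward error from the parameter centers the eligibility trace. The leading noise is then weak in exactly those directions in which the drift is weak.

### 1.2 Related Literature

**Average-Reward Policy Evaluation.** Asymptotic convergence was proved in [2]. The bound of [1] was placed in a general seminorm framework in [3] and extended to implicit updates in [4]. The comparison in Tian et al. [5] lists all of these bounds as quartic in the condition number. Tian et al. obtain a quadratic bound, for a different fixed point and condition number, using two independent trajectories. Their single-trajectory bound is quartic. Li, Wu and Lan [6] obtain a quadratic bound by variance reduction when the all-ones vector is outside the feature span.

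**Markovian Bias.** It is known that Markovian stochastic approximation has a bias proportional to the step size, which averaging does not remove [7, 8]. Sakha et al. [9] show that this bias can be unbounded for discounted TD as the discount factor tends to one. For least squares, Nagaraj et al. [10] show that constant-step stochastic gradient descent is suboptimal and repair it by dropping data. These works are the closest precedents for our lower bound. They treat particular families of step sizes, whereas our bound is uniform over deterministic schedules, including those that drop data.

**Rates and Optimality.** Mou et al. [11] prove instance-optimal leading terms for averaged linear stochastic approximation. Our lower bound shows how long a higher-order term must dominate for average-reward TD. In the discounted setting, conditioning-free rates of order $T^{-1/2}$, up to logarithms, appear in [12, 13], and a fast conditioning-free rate is available with independent samples [14]. The separation between $Q$-learning and the minimax rate in [15] is similar in spirit to ours, but it is caused by maximization bias.

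**Others.** We borrow the Poisson equation method [16], the splitting of the error into a linear term and a remainder [17], the idea of decoupling two recursions by a linear change of variables [18], and the Dirichlet-form view of TD [19]. Proposition 1 is a benchmark obtained by standard means, namely LSTD($\lambda$) [20] and Assouad's lemma [21].

## 2 The Average-Reward Problem Setting

Consider a finite Markov reward process with rewards $\mathcal R(s)\in[0,1]$ and an irreducible, aperiodic transition matrix $P$. Let $\pi$ be its stationary distribution, $D=\mathrm{diag}(\pi)$ and $r=\pi^\top\mathcal R$. Let $\tau\ge1$ be a mixing time bound, meaning that $\max_s\|P^\tau(s,\cdot)-\pi\|_{\rm TV}\le1/4$. The feature matrix $\Phi$ has $d$ independent columns, and its rows satisfy $\|\phi(s)\|\le1$.

> **Algorithm 1: average-reward TD($\lambda$)** [1, 2]
>
> Given $\lambda\in[0,1)$, $\bar r_0$, $\theta_0$, step sizes $\beta_t$ and $\alpha_t=c_\alpha\beta_t$, set $z_{-1}=0$. For $t=0,1,\dots$, compute
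>
> $$\delta_t=\mathcal R(s_t)-\bar r_t+(\phi(s_{t+1})-\phi(s_t))^\top\theta_t,\qquad z_t=\lambda z_{t-1}+\phi(s_t),$$
>
> $$\bar r_{t+1}=\bar r_t+\alpha_t(\mathcal R(s_t)-\bar r_t),\qquad \theta_{t+1}=\theta_t+\beta_t\delta_tz_t.$$

Let $e$ be the all-ones vector. Let $E$ be the orthogonal complement of $\mathrm{span}\{\theta:\Phi\theta=e\}$, assumed nonzero, and let $\Pi$ be the orthogonal projection onto $E$. Define

$$P^{(\lambda)}=(1-\lambda)\sum_{k\ge0}\lambda^kP^{k+1},\qquad H=\Phi^\top D(I-P^{(\lambda)})\Phi,\qquad \Delta=\min_{\theta\in E,\ \|\theta\|=1}\theta^\top H\theta.$$

By [1, Lemmas 1 and 2], $\Delta>0$ and exactly one TD fixed point $\theta^*$ lies in $E$. We write

$$L=\frac1{1-\lambda},\quad m=\mathbb E_\pi\phi,\quad \psi_t=\phi(s_t)-m,\quad \Sigma=\mathbb E_\pi\psi_t\psi_t^\top,$$

$$g_t=\psi_{t+1}-\psi_t,\qquad\tilde z_t=z_t-Lm,\qquad \delta_t^*=\mathcal R(s_t)-r+g_t^\top\theta^*.$$

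In steady state, $g_t$, $\tilde z_t$ and $\delta_t^*$ have mean zero. The definition of $H$ and the fixed-point equation read

$$\mathbb E_\pi[z_tg_t^\top]=-H,\qquad \mathbb E_\pi[z_t\delta_t^*]=0.\tag{2.1}$$

We study the parameter error $\|\Pi(\theta-\theta^*)\|$ of [1], and the squared value error modulo constants,

$$\mathcal V(\theta)=\inf_{c\in\mathbb R}\|\Phi(\theta-\theta^*)-ce\|_D^2=\|\theta-\theta^*\|_\Sigma^2,$$

where $\|x\|_M^2=x^\top Mx$.

**Definition 1.** *A tuning for horizon $T$ is a deterministic choice of $\bar r_0$, $\theta_0$, $c_\alpha>0$, step sizes $\beta_t\in[0,1]$ with $c_\alpha\beta_t\le1$, and weights $\omega_0,\dots,\omega_T\ge0$ that sum to one. Its output is $\bar\theta=\sum_n\omega_n\theta_n$.*

This includes the last iterate, Polyak–Ruppert averaging and tail averaging.

## 3 Upper Bounds for TD Learning

In this section and Appendix A, the constants $c,C>0$ and those hidden in $\lesssim$ depend only on $\lambda$ and $\tau$.

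### 3.1 Centering the Trace

Since $g_t\in E$, the sequence $\Pi\theta_t$ is generated by Algorithm 1 with features $\Pi\phi$, and the TD errors are unchanged. For upper bounds we may therefore assume $E=\mathbb R^d$.

Take $\alpha_t=\beta_t=\beta$. Put $x_t=\theta_t-\theta^*$, $\rho_t=\bar r_t-r$ and $y_t=x_t-Lm\rho_t$. Substitution into Algorithm 1 gives

$$y_{t+1}=(I-\beta H)y_t+\beta\big[\tilde z_t\delta_t^*-LHm\rho_t+w_t\big],\tag{3.1}$$

$$w_t=(z_tg_t^\top+H)x_t-\tilde z_t\rho_t+Lm\,g_t^\top\theta^*.$$

The first two terms in the bracket are small in directions where $\Sigma$ is small. Each term of $w_t$ either is proportional to the current error or telescopes. The next two lemmas let us use this structure.

**Lemma 1.** *For all $x,y$, we have $|x^\top Hy|\le2\|x\|_\Sigma\|y\|_\Sigma$ and $\|x\|_\Sigma^2\le8L\tau^2\,x^\top Hx$. In particular, $HH^\top\preceq4\Sigma\preceq4I$, $\Sigma\succeq(\Delta/2)I$ and $d\Delta\le2$.*

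Below, the $L^2$ norm of a random matrix is taken with the Frobenius norm.

**Lemma 2.** *Let $h_t=h(s_t,s_{t+1})$ be vector valued with $\|h_t\|\le1$. Let $s_0$ and $z_{-1}$ be arbitrary with $\|z_{-1}\|\le L$.*

*(a) For $F_t=h_t$ or $F_t=\tilde z_th_t^\top$, one can write*

$$F_t-\mathbb E_\pi F=\hat F_t-\hat F_{t+1}+\xi_{t+1},$$

*where $\hat F_t$ is a function of $(s_t,z_t)$, $\xi_{t+1}$ is a martingale difference, and both have norm $\lesssim1$.*

*(b) For finitely many deterministic vectors $v_t$ and matrices $K_t$,*

$$\Big\|\sum_tv_t(h_t-\mathbb E_\pi h)^\top\Big\|_{L^2}^2\lesssim\sum_t\|v_t\|^2,$$

$$\Big\|\sum_tK_t\big(\tilde z_th_t^\top-\mathbb E_\pi[\tilde zh^\top]\big)\Big\|_{L^2}^2\lesssim\sum_t\mathrm{tr}(K_t\Sigma K_t^\top)+\max_t\|K_t\|_{\rm op}^2.$$

### 3.2 Finite-Time Bounds

**Theorem 1.** *Run Algorithm 1 from any state with $c_\alpha=1$ and $\bar r_0\in[0,1]$. Let $B=1+\|\theta^*\|$ and $\mathcal E_t=\mathbb E[(\bar r_t-r)^2+\|\Pi(\theta_t-\theta^*)\|^2]$.*

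*(a) If $\beta_t=\beta\le c\Delta$, then for all $T$,*

$$\mathcal E_T\le Ce^{-\beta\Delta T/4}\mathcal E_0+CB^2\Big(d\beta+\frac{\beta^2}{\Delta^2}\Big).$$

*(b) There is a non-increasing schedule in $[0,1]$, depending only on $\lambda,\tau,\Delta$, such that for all $T\ge1$,*

$$\mathcal E_T\le C(\mathcal E_0+B^2)\min\Big\{1,\ \frac d{\Delta T}+\frac1{\Delta^4T^2}\Big\}.$$

*(c) If $\beta_t=c/\sqrt T$ and $\bar\theta=\frac1T\sum_{t<T}\theta_t$, then $\mathbb E\,\mathcal V(\bar\theta)\le C(\mathcal E_0+B^2)/\sqrt T$.*

*In (a) and (b), $\Delta$ may be replaced by any positive lower bound on it.*

**Remark 1.** Theorem 1 of [1] requires $c_\alpha$ of order at least $1/\Delta$. The choice $c_\alpha=1$ analyzed here is the one used in the experiments of [1].

## 4 Lower Bounds for TD Learning

### 4.1 The Construction

The state $s_t=(\chi_{1,t},\chi_{2,t})$ is drawn independently and uniformly from $\{\pm1\}^2$ at every time $t\ge0$. For $\Delta\le1/16$, set $\sigma=\sqrt\Delta$ and

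$$m=\begin{pmatrix}1/4\\1/4\end{pmatrix},\quad\psi_t=\begin{pmatrix}\sigma\chi_{1,t}\\ \chi_{2,t}/4\end{pmatrix},\quad\theta^*=\begin{pmatrix}1/2\\1/2\end{pmatrix},\quad\phi(s_t)=m+\psi_t,\quad\mathcal R^\pm(s_t)=\tfrac12\pm\psi_t^\top\theta^*.\tag{4.1}$$

Then $\tau=1$, $E=\mathbb R^2$ and $H=\Sigma=\mathrm{diag}(\Delta,1/16)$ for every $\lambda$. The two TD fixed points are $\pm\theta^*$, and they represent differential value functions exactly.

The Gram matrix $\Phi^\top D\Phi=mm^\top+\Sigma$ has condition number below 8. The gap is small only because the first feature is nearly constant. At $\sigma=0$, the projection of [1] would delete that feature and the gap would jump to $1/16$.

### 4.2 Finite-Time Lower Bound

We first describe the mechanism informally. Because $\theta_t$ already depends on $s_t$, the TD error $\delta_t$ acquires a negative mean of order $\beta_{t-1}$. This pushes the first coordinate by order $\beta_t\beta_{t-1}$, against a restoring rate of $\beta_t\Delta$. A constant step $\beta$ therefore leaves a bias of order $\beta/\Delta$. Forgetting the initialization requires $\beta\gtrsim1/(\Delta T)$, so the bias is at least of order $1/(\Delta^2T)$.

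A schedule can reduce the bias by making $\beta_{t+1}\ll\beta_t$ often. The noise in $s_{t+1}$ then fails to cancel between the two steps, and the variance is at least of order $1/(\Delta^2T)$. Appendix B.1 turns this into a proof.

**Theorem 2.** *For each $\lambda\in[0,1)$ there are $c,\Delta_0\in(0,1)$ with the following property. For every $\Delta\le\Delta_0$, there is a rescaled copy of the pair (4.1) with gap $\Delta$ and the same fixed points. For every $T\ge1$ and every tuning, one of its two problems satisfies*

$$\mathbb E\|\bar\theta-\theta^*\|^2\ge c\min\Big\{1,\frac1{\Delta^4T^2}\Big\},\qquad\mathbb E\,\mathcal V(\bar\theta)\ge c\min\Big\{\Delta,\frac1{\Delta^3T^2}\Big\},$$

*where $\theta^*$ denotes that problem's fixed point. If $\beta_t$ is non-increasing, the first bound holds for $\|\mathbb E\bar\theta-\theta^*\|^2$, and $\alpha_t$ may be any deterministic sequence in $[0,1]$.*

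### 4.3 Sample Complexity

Let $\mathcal M(d,\Delta)$ be the class of problems with at most $d$ features, gap at least $\Delta$, mixing time bound $\tau$, any initial distribution, and $\|\theta^*\|\le1$. In this subsection, $\asymp$ and $\Theta$ hide constants that depend only on $\lambda$ and $\tau$.

**Proposition 1.** *Let $d\le1/\Delta$ and $T\ge1$. Over all estimators that know $\Phi$ and $\lambda$ and observe $(s_t,\mathcal R(s_t))_{t\le T}$,*

$$\inf_{\hat\theta}\sup_{\mathcal M(d,\Delta)}\mathbb E\|\Pi(\hat\theta-\theta^*)\|^2\asymp\min\Big\{1,\frac d{\Delta T}\Big\}.$$

*The lower bound also holds for $(\mathbb E\|\Pi(\hat\theta-\theta^*)\|)^2$.*

Theorem 1(b), Theorem 2 and Proposition 1 together give part (a) below. Part (b) follows from Theorem 1(c) and from Theorem 2 with $\Delta=\Delta_0/\sqrt T$. For the upper bounds, start at $\bar r_0=0$ and $\theta_0=0$.

**Corollary 1.** *(a) If $\Delta\le\Delta_0$ and $2\le d\le1/\Delta$, then*

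$$\inf_{\rm tunings}\ \sup_{\mathcal M(d,\Delta)}\mathbb E\|\Pi(\bar\theta-\theta^*)\|^2\asymp\min\Big\{1,\ \frac d{\Delta T}+\frac1{\Delta^4T^2}\Big\}.$$

*Hence, for $\epsilon$ below a constant, the number of samples that TD($\lambda$) needs for root-mean-square error $\epsilon$ is*

$$\Theta\Big(\frac d{\Delta\epsilon^2}+\frac1{\Delta^2\epsilon}\Big).$$

*(b) For every $d\ge2$,*

$$\inf_{\rm tunings}\ \sup_{\Delta>0}\ \sup_{\mathcal M(d,\Delta)}\mathbb E\,\mathcal V(\bar\theta)\asymp T^{-1/2}.$$

**Remark 2.** In the range of (a), TD exceeds the minimax sample complexity by a factor of order $1+\epsilon/(d\Delta)$. For non-increasing schedules, the same complexity holds for the criterion $\mathbb E\|\Pi(\bar\theta-\theta^*)\|\le\epsilon$ used in [1, Corollary 1].

## 5 Conclusion

For fixed $\lambda$ and mixing time, we found the worst-case order of the error of average-reward TD($\lambda$) under the best deterministic tuning. The factor $\Delta^{-4}$ in [1] can be moved from the $1/T$ term to the $1/T^2$ term, and there it is necessary.

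We have not optimized the dependence on $\lambda$ or $\tau$. The lower bound does not cover data-dependent or matrix step sizes, or extrapolation with negative weights. It would be interesting to know which of these closes the gap to Proposition 1 at $O(d)$ cost per step.

# Appendices

## A Proofs in Section 3

### A.1 Proof of Lemma 1

The form $\langle f,(I-P^{(\lambda)})f'\rangle_D$ is unchanged when $f$ and $f'$ are centered, and $P^{(\lambda)}$ is nonexpansive in $\|\cdot\|_D$. This gives the first inequality.

For the second, let $f=\Phi x$ and let $a$ be a $\pi$-median of $f$. From any state, each of the events $\{f(s_\tau)\le a\}$ and $\{f(s_\tau)\ge a\}$ has probability at least $1/4$. Hence

$$\|x\|_\Sigma^2\le\mathbb E_\pi(f-a)^2\le4\,\mathbb E_\pi(f(s_\tau)-f(s_0))^2\le4\tau^2\,\mathbb E_\pi(f(s_1)-f(s_0))^2.$$

Now keep only the term $k=0$ in

$$x^\top Hx=\frac1{2L}\sum_{k\ge0}\lambda^k\,\mathbb E_\pi(f(s_{k+1})-f(s_0))^2.$$

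The remaining claims follow from the first inequality and $\mathrm{tr}\,\Sigma\le1$. ∎

### A.2 Proof of Lemma 2

Let $(s_t')_{t\in\mathbb Z}$ be a stationary chain, with trace $z_t'=\sum_{j\ge0}\lambda^j\phi(s'_{t-j})$. Any two rows of $P^\tau$ are within total variation $1/2$. Coupling in blocks of length $\tau$ therefore makes $s_t=s_t'$ for all $t\ge N$, where $\mathbb P(N>k\tau)\le2^{-k}$. Both traces have norm at most $L$, and $\|z_t-z_t'\|\le2L\lambda^{t-N}$ for $t\ge N$. So the stationary version $F_t'$ of $F_t$ satisfies

$$\sum_{t\ge0}\|F_t-F_t'\|\lesssim N+1,\qquad\mathbb E(N+1)^2\lesssim1.\tag{A.1}$$

**Part (a).** Set $\hat F_t=\sum_{k\ge0}\mathbb E[F_{t+k}-\mathbb E_\pi F\mid s_t,z_t]$. It is bounded by (A.1). The Markov property shows that $F_t-\mathbb E_\pi F-\hat F_t+\hat F_{t+1}$ is a martingale difference.

**Part (b).** By (A.1), passing to the stationary chain changes the two $L^2$ norms by $\lesssim\max_t\|v_t\|$ and $\lesssim\max_t\|K_t\|_{\rm op}$. So assume stationarity.

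Let $\epsilon_k=\max_s\|P^k(s,\cdot)-\pi\|_{\rm TV}\le2^{-\lfloor k/\tau\rfloor}$. For a centered vector-valued $f$, Cauchy–Schwarz gives

$$\|P^kf(s)\|^2\le2\epsilon_k\sum_{s'}\big(P^k(s,s')+\pi_{s'}\big)\|f(s')\|^2.$$

Thus $\|P^kf\|_{L^2(\pi)}\le2\sqrt{\epsilon_k}\|f\|_{L^2(\pi)}$.

Suppose each $X_t$ is centered and depends only on $s_{t-j},\dots,s_{t+1}$. By the Markov property,

$$|\mathbb E\langle X_t,X_{t+j+1+k}\rangle|\le2\sqrt{\epsilon_k}\,\|X_t\|_{L^2}\|X_{t+j+1+k}\|_{L^2}.$$

Using Cauchy–Schwarz for closer pairs, we get $\|\sum_tX_t\|_{L^2}^2\lesssim(j+1)\sum_t\|X_t\|_{L^2}^2$. The case $j=0$ proves the first bound.

For the second, expand $\tilde z_t=\sum_j\lambda^j\psi_{t-j}$. For each $j$, take $X_t$ to be the centered version of $K_t\psi_{t-j}h_t^\top$. Its second moment is at most $\mathrm{tr}(K_t\Sigma K_t^\top)$. Minkowski's inequality and $\sum_j\lambda^j\sqrt{j+1}\lesssim1$ finish the proof. ∎

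### A.3 Proof of Theorem 1

We allow any $\|z_{-1}\|\le L$, so that the bounds can be restarted. In Parts (1)–(4), the step size is a constant $\beta\le c$. Write $\Gamma=I-\beta H$.

**Part (1): auxiliary iterates.** We have $|\rho_t|\le1$ and

$$\rho_t=(1-\beta)^t\rho_0+\sum_{j<t}\beta(1-\beta)^j\big(\mathcal R(s_{t-1-j})-r\big).\tag{A.2}$$

By Lemma 2(b),

$$\mathbb E\rho_t^2\lesssim(1-\beta)^t\rho_0^2+\beta.\tag{A.3}$$

Apply Lemma 2(a), and linearity, to $z_tg_t^\top$, $\tilde z_t$ and $\tilde z_t\delta_t^*$. Call the resulting processes $\hat F^i,\xi^i$ for $i=1,2,3$. Those with $i=3$ have norm $\lesssim B$. Define

$$u_t=\hat F_t^1x_t-\hat F_t^2\rho_t-Lm\,\phi(s_t)^\top\theta^*,\qquad M_{t+1}=\xi^1_{t+1}x_t-\xi^2_{t+1}\rho_t.$$

By (2.1),

$$w_t=M_{t+1}+u_t-u_{t+1}+\hat F^1_{t+1}(x_{t+1}-x_t)-\hat F^2_{t+1}(\rho_{t+1}-\rho_t).$$

Therefore $\tilde y_t=y_t+\beta u_t$ satisfies

$$\tilde y_{t+1}=\Gamma\tilde y_t+\beta\big[\tilde z_t\delta_t^*-LHm\rho_t+M_{t+1}+\varepsilon_t\big],\tag{A.4}$$

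where $M_{t+1}$ is a martingale difference and

$$\|M_{t+1}\|\lesssim\|x_t\|+|\rho_t|,\qquad\|\varepsilon_t\|\lesssim\beta(B+\|x_t\|).$$

The iterate $\hat y_t=\tilde y_t+\beta\hat F_t^3$ satisfies the same recursion with $\xi^3_{t+1}$ in place of $\tilde z_t\delta_t^*$, and with a remainder of the same size. For small $\beta$, both $v_t=\tilde y_t$ and $v_t=\hat y_t$ obey

$$\|x_t-v_t\|\lesssim|\rho_t|+\beta(B+\|v_t\|),\qquad\|v_0\|^2\lesssim\mathcal E_0+\beta^2B^2.\tag{A.5}$$

**Part (2): a drift inequality.** Expand $\|\hat y_{t+1}\|^2$. The martingale cross terms have mean zero. The squared increment and the cross term with the remainder are $\lesssim\beta^2(B^2+\|\hat y_t\|^2)$. By Lemma 1,

$$2L|\rho_t\,\hat y_t^\top Hm|\le\hat y_t^\top H\hat y_t+C\rho_t^2.$$

Together with (A.3), this gives

$$\mathbb E\|\hat y_{t+1}\|^2\le(1+C\beta^2)\mathbb E\|\hat y_t\|^2-\beta\,\mathbb E[\hat y_t^\top H\hat y_t]+C\beta(1-\beta)^t\rho_0^2+C\beta^2B^2.\tag{A.6}$$

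**Part (3): Theorem 1(c).** Let $\beta=c/\sqrt T$. Dropping the negative term in (A.6) gives $\mathbb E\|\hat y_t\|^2\lesssim\mathcal E_0+B^2$ for $t\le T$. Summing (A.6) and applying Lemma 1 then gives

$$\frac1T\sum_{t<T}\mathbb E\|\hat y_t\|_\Sigma^2\lesssim\frac{\mathcal E_0+B^2}{\sqrt T}.$$

By (A.3) and (A.5), the average of $\mathbb E\|x_t-\hat y_t\|^2$ has the same bound. Convexity of $\mathcal V$ proves (c).

**Part (4): Theorem 1(a).** Let $\beta\le c\Delta$ and $q=1-\beta\Delta/4$. Since $\Delta\le2$, we have $\beta\sum_{t<T}q^{T-1-t}(1-\beta)^t\le2q^T$. For small $c$, we also have $1+C\beta^2-\beta\Delta\le q$. Iterating (A.6) and using (A.3) and (A.5) gives the preliminary bound

$$\mathcal E_t\lesssim q^t\mathcal E_0+B^2\beta/\Delta.\tag{A.7}$$

To sharpen it, let $H_s=(H+H^\top)/2$. For $\beta\le\Delta/4$, we have $\beta HH^\top\preceq H_s$, so $\Gamma\Gamma^\top\preceq I-\beta H_s$. Hence $\|\Gamma\|_{\rm op}\le p:=1-\beta\Delta/2$. Telescoping gives $\beta\sum_k\Gamma^kH_s(\Gamma^k)^\top\preceq I$. Lemma 1 then yields

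$$\sum_k\mathrm{tr}\big(\Gamma^k\Sigma(\Gamma^k)^\top\big)\lesssim\frac d\beta,\qquad\sum_k\|\Gamma^kHm\|^2\lesssim\frac d\beta.\tag{A.8}$$

Unroll (A.4) as $\tilde y_T=\Gamma^T\tilde y_0+\beta\sum_{t<T}\Gamma^{T-1-t}[\cdots]$. We bound the second moment of each of the four sums.

**Step 1.** By Lemma 2(b) and (A.8), the terms $\tilde z_t\delta_t^*$ contribute $\lesssim B^2d\beta$.

**Step 2.** In the terms $LHm\rho_t$, substitute (A.2). The part containing $\rho_0$ has norm $\lesssim q^T|\rho_0|$. The rest is a combination, with weights $\beta(1-\beta)^j$ of total at most one, of the sums

$$L\beta\sum_{j<t<T}\Gamma^{T-1-t}Hm\,\big(\mathcal R(s_{t-1-j})-r\big).$$

Each has second moment $\lesssim d\beta$ by Lemma 2(b) and (A.8). So does their combination.

**Step 3.** By orthogonality and (A.7), the terms $M_{t+1}$ contribute

$$\lesssim\beta^2\sum_{t<T}p^{T-1-t}\mathcal E_t\lesssim\frac\beta\Delta\Big(q^T\mathcal E_0+\frac{B^2\beta}\Delta\Big).$$

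**Step 4.** By Cauchy–Schwarz and (A.7), the terms $\varepsilon_t$ contribute

$$\lesssim\frac{\beta^4}{1-p}\sum_{t<T}p^{T-1-t}(B^2+\mathcal E_t)\lesssim\frac{\beta^2}{\Delta^2}\big(B^2+q^T\mathcal E_0\big).$$

Adding these bounds and applying (A.3) and (A.5) proves (a).

**Part (5): Theorem 1(b).** In stage $k=0,1,\dots$, use the step $\beta^{(k)}=c\Delta2^{-k}$ for $\lceil C'/(\beta^{(k)}\Delta)\rceil$ iterations. Choose $C'$ so that the coefficient of $\mathcal E_0$ in (a) is at most $1/8$ at the end of a stage. Let $\mathcal E^{(k)}$ be the error at the start of stage $k$. Applying (a) conditionally on the past gives

$$\mathcal E^{(k+1)}\le\tfrac18\mathcal E^{(k)}+CB^2\big(d\Delta2^{-k}+4^{-k}\big).$$

Solving this recursion and applying (a) once more, every time $T$ in stage $k$ satisfies

$$\mathcal E_T\lesssim(\mathcal E_0+B^2)\big(d\Delta2^{-k}+4^{-k}\big).$$

For such $T$, we have $2^{-k}\lesssim\min\{1,1/(\Delta^2T)\}$. Since $d\Delta\le2$, this proves (b). The argument used $\Delta$ only as a lower bound on the gap. ∎

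## B Proofs in Section 4

### B.1 Proof of Theorem 2

Here $O(\cdot)$ hides constants that depend only on $\lambda$. A constant $\bar\beta\le1/72$ is taken small enough in terms of them. Norms of two-dimensional vectors are maxima over the coordinates.

**Part (1): reductions.** Run the algorithm with rewards $\mathcal R^+$ and $\mathcal R^-$ on the same trajectory. Half the difference of the two runs follows Algorithm 1 with reward $\psi_t^\top\theta^*$ and with $\bar r_0=0$, $\theta_0=0$. Its error relative to $\theta^*$ is half the difference of the two errors. A lower bound on its mean-square error or bias therefore passes to one of the two problems. From now on, $(\bar r_t,\theta_t)$ denotes this half-difference.

Now multiply $m$ and $\psi_t$ in (4.1) by $\sqrt{\bar\beta}$. This preserves the fixed points and multiplies the gap by $\bar\beta$. Its effect on $\theta_t$ is the same as multiplying every $\beta_t$ by $\bar\beta$ while keeping $\alpha_t$ fixed. With $\Delta_0=\bar\beta^2$, it is thus enough to analyze (4.1) under the conditions

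$$\beta_t\le\bar\beta,\qquad\Delta\le\bar\beta,\qquad\alpha_t=c_\alpha\beta_t\le1.$$

We show that the first coordinate of the output satisfies

$$\mathbb E(\bar\theta_1-\tfrac12)^2\ge c\min\{1,\Delta^{-4}T^{-2}\}.\tag{B.1}$$

Both bounds in the theorem follow, since $\Sigma$ is diagonal with first entry equal to the gap.

Put $\mu_n=\mathbb E\theta_n$, $\vartheta_n=\theta_n-\mu_n$ and $L_n=\sum_{j\le n}\lambda^j$. Then

$$z_n=L_nm+\sum_{k\le n}\lambda^{n-k}\psi_k,\qquad\bar r_n=\sum_{k<n}\nu_{k,n}\psi_k^\top\theta^*,$$

for deterministic $\nu_{k,n}\ge0$ with $\sum_k\nu_{k,n}\le1$. Split the TD error as

$$\delta_n=\delta_n^0+g_n^\top\vartheta_n,\qquad\delta_n^0=\psi_{n+1}^\top\mu_n+\psi_n^\top(\theta^*-\mu_n)-\bar r_n.$$

The term $\delta_n^0$ is a homogeneous linear form in the signs.

**Part (2): a weighted Fourier norm.** Every function $X$ of $s_0,\dots,s_n$ has a unique expansion

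$$X=\sum_S\hat X(S)\prod_{(i,t)\in S}\chi_{i,t},\qquad S\subseteq\{1,2\}\times\{0,\dots,n\}.$$

Let $t(S)$ be the earliest time in $S$, with $t(\emptyset)=n$. Let $[S]=1$ if $S$ contains a pair $(1,t)$, and $[S]=0$ otherwise. With $\gamma=(1+\lambda)/2$, define

$$W_n(S)=\gamma^{n-t(S)}\sigma^{[S]},\qquad|X|_n=\max_SW_n(S)|\hat X(S)|,\qquad\|X\|_n=\sum_S\frac{|\hat X(S)|}{W_n(S)}.$$

The weights satisfy $W_n(S)W_n(S')\le W_n(S\triangle S')$. Since $\widehat{fX}(S)=\sum_{S'}\hat f(S')\hat X(S\triangle S')$, it follows that

$$|fX|_n\le\|f\|_n|X|_n.\tag{B.2}$$

We use four further facts.

1. Both $|\mathbb EX|$ and $|X-\mathbb EX|_n$ are at most $|X|_n$.
2. If $X$ is centered and depends only on $s_0,\dots,s_n$, then $|X|_{n+1}=\gamma|X|_n$.
3. The entries of $z_n$ and $g_n$ have $\|\cdot\|_{n+1}=O(1)$, because $\lambda<\gamma$ and each $\chi_{1,t}$ in them carries a factor $\sigma$.
4. For deterministic $v$, we have $|g_n^\top v|_{n+1}=O(\|\Sigma v\|)$. Indeed, its first-coordinate signs have coefficients $\pm\sigma v_1$ and weights at most $\sigma$. Likewise, $|\delta_n^0|_{n+1}=O(1+\|\Sigma\mu_n\|)$.

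Let $a_n=|\vartheta_n|_n$. These facts give $|z_n\delta_n|_{n+1}=O(1+\|\Sigma\mu_n\|+a_n)$. Since $\vartheta_{n+1}=\vartheta_n+\beta_n(z_n\delta_n-\mathbb E[z_n\delta_n])$,

$$a_{n+1}\le\gamma a_n+O(\bar\beta)\big(1+\|\Sigma\mu_n\|+a_n\big),\qquad a_0=0.\tag{B.3}$$

**Part (3): the bias.** Set $\beta_{-1}=0$, so that terms carrying this factor vanish. Given $s_0,\dots,s_{n-1}$, both $z_n$ and $\theta_n$ are affine in $\psi_n$:

$$z_n=(\lambda z_{n-1}+m)+\psi_n,\qquad\theta_n=\mathbb E[\theta_n\mid s_0,\dots,s_{n-1}]+\beta_{n-1}z_{n-1}\theta_{n-1}^\top\psi_n.$$

Odd moments of $\psi_n$ vanish. Therefore

$$\mathbb E[z_n\psi_n^\top\theta_n]=\Sigma\mu_n+\beta_{n-1}b_{n-1},\qquad b_n:=\mathbb E\big[(\lambda z_n+m)z_n^\top\Sigma\theta_n\big].$$

Also $\mathbb E[z_n\psi_n^\top]=\Sigma$ and $\mathbb E[z_n\psi_{n+1}^\top\theta_n]=0$. Finally, $\mathbb E[z_n\bar r_n]=\eta_n\Sigma\theta^*$, where $\eta_n=\sum_{k<n}\lambda^{n-k}\nu_{k,n}\in[0,\lambda]$. This gives the exact recursion

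$$\mu_{n+1}=(I-\beta_n\Sigma)\mu_n+\beta_n\big[(1-\eta_n)\Sigma\theta^*-\beta_{n-1}b_{n-1}\big].\tag{B.4}$$

By (B.2), $\|b_n\|=O(\|\Sigma\mu_n\|+a_n)$. The two coordinates of $z_n$ are independent, so

$$b_{1,n}=\frac{L_nL_{n+1}}{256}\,\mu_{2,n}+O\big(\Delta|\mu_{1,n}|+a_n\big).\tag{B.5}$$

Suppose that $a_k\le1$ and $\|\Sigma\mu_k\|\le1$ for all $k\le n$. Iterating (B.3) gives $a_{n+1}=O(\bar\beta)$. Each coordinate of $\Sigma\mu_{n+1}$ is a convex combination of zero and the corresponding coordinates of the brackets in (B.4). Hence $\|\Sigma\mu_{n+1}\|\le1/32+O(\bar\beta)$. For small $\bar\beta$ the induction closes, and for all $n$,

$$a_n=O(\bar\beta),\qquad\|b_n\|=O(1),\qquad\Delta|\mu_{1,n}|\le\Delta/2+O(\bar\beta)=O(\bar\beta).$$

The second coordinate of (B.4) moves $\mu_{2,n}$ a fraction $\beta_n/16$ of the way toward a point in $[(1-\lambda)/4,1]$. Hence $0\le\mu_{2,n}\le1$. Call $n$ *late* if $\sum_{k<n}\beta_k\ge16$, and *early* otherwise. For late $n$, using (B.5) and taking $\bar\beta$ small,

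$$\mu_{2,n}\ge\frac{1-\lambda}8,\qquad b_{1,n}\ge c_1:=\frac{1-\lambda}{4096}.\tag{B.6}$$

Let $\Gamma_{k,n}=\prod_{k\le j<n}(1-\beta_j\Delta)$. Unrolling the first coordinate of (B.4), and using $\eta_n\ge0$, gives

$$\tfrac12-\mu_{1,n}\ge\tfrac12\Gamma_{0,n}+\sum_{t\le n-2}\beta_t\beta_{t+1}b_{1,t}\Gamma_{t+2,n}.$$

For early $t$, we have $\Gamma_{0,t+2}\ge1-17\Delta\ge1/2$. The early step sizes sum to at most 17. So the early terms total $O(\bar\beta)\Gamma_{0,n}$, which is at most $\Gamma_{0,n}/4$ in absolute value.

Let $\mathcal L$ be the set of late $t\le T-2$, and put $G_k=\sum_{n=k}^T\omega_n\Gamma_{k,n}\in[0,1]$. Averaging over $n$ gives

$$\tfrac12-\mathbb E\bar\theta_1\ge\tfrac14G_0+c_1\sum_{t\in\mathcal L}\beta_t\beta_{t+1}G_{t+2}.\tag{B.7}$$

So far we have used only $\alpha_t\in[0,1]$, and not its proportionality to $\beta_t$.

**Part (4): the variance.** Define the set of sharp drops and a test variable by

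$$\mathcal T=\{t\in\mathcal L:\beta_{t+1}<\bar\beta\beta_t\},\qquad Z_n=\sum_{t\in\mathcal T,\ t<n}\chi_{2,t+1}.$$

For $n\le T$, let $V_n=\mathbb E[Z_n\vartheta_n]=\mathbb E[Z_T\theta_n]$ and $a_n'=|Z_n\vartheta_n-V_n|_n$.

**Step 1: bounding the remainder.** The variable $Y_n=Z_{n+1}\vartheta_n-V_n$ is centered. By (B.2), $|Y_n|_{n+1}\le\gamma a_n'+a_n$. Moreover,

$$Z_{n+1}\vartheta_{n+1}=V_n+Y_n+\beta_n\Big(z_n\big[Z_{n+1}\delta_n^0+g_n^\top V_n+g_n^\top Y_n\big]-Z_{n+1}\mathbb E[z_n\delta_n]\Big).\tag{B.8}$$

All Fourier coefficients of $Z_{n+1}$ are 0 or 1, and it contains no $\chi_{1,t}$. Thus, for $k\le n+1$,

$$|Z_{n+1}|_{n+1}\le1,\qquad|Z_{n+1}\chi_{2,k}|_{n+1}\le1,\qquad|Z_{n+1}\chi_{1,k}|_{n+1}\le\sigma.$$

Summing over the coefficients of $\delta_n^0$ gives $|Z_{n+1}\delta_n^0|_{n+1}=O(1+\|\Sigma\mu_n\|)=O(1)$. Also $\|\mathbb E[z_n\delta_n]\|=O(1)$ by Parts (2) and (3). Centering (B.8) and using $a_n=O(\bar\beta)$ now gives

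$$a_{n+1}'\le\gamma a_n'+O(\bar\beta)\big(1+\|\Sigma V_n\|+a_n'\big),\qquad a_0'=0.\tag{B.9}$$

**Step 2: the recursion for $V_n$.** Let $\iota_n=\mathbf 1\{n-1\in\mathcal T\}$ and $p_n=\sum_{k<n}\nu_{k,n}\iota_k\in[0,1]$. A product of three homogeneous linear forms in the signs has mean zero. Hence

$$\mathbb E[z_nZ_{n+1}\delta_n^0]=L_n\,\mathbb E[Z_{n+1}\delta_n^0]\,m=\frac{L_n}4\Big(\mathbf 1\{n\in\mathcal T\}\mu_{2,n}+\iota_n(\tfrac12-\mu_{2,n})-\tfrac12p_n\Big)m=:f_n.$$

Since $\mathbb E[z_ng_n^\top]=-\Sigma$, taking expectations in (B.8) gives

$$V_{n+1}=(I-\beta_n\Sigma)V_n+\beta_n\big[f_n+O(a_n+a_n')\big],\qquad V_0=0.\tag{B.10}$$

If $a_k'\le1$ for all $k\le n$, then (B.10) gives $\|\Sigma V_k\|=O(1)$ for $k\le n+1$, by the convex-combination argument of Part (3). Then (B.9) gives $a_{n+1}'=O(\bar\beta)$. By induction, $a_n'=O(\bar\beta)$ for all $n$.

**Step 3: solving the recursion.** For $\kappa>0$, define a linear filter $\mathsf F_\kappa$ on sequences by

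$$(\mathsf F_\kappa x)_0=0,\qquad(\mathsf F_\kappa x)_{n+1}=(1-\kappa\beta_n)(\mathsf F_\kappa x)_n+\kappa\beta_nx_n.$$

If $(Jx)_n=\sum_{k<n}\beta_kx_k$, then $\mathsf F_\kappa=\kappa J(I+\kappa J)^{-1}$. These filters therefore commute. For $\kappa\in\{\Delta,c_\alpha\}$, each output is a convex combination of zero and earlier inputs.

The definition of $\mathcal T$ and the inequality $\Gamma_{t+2,n}\le2\Gamma_{t+1,n}$ give

$$0\le(\mathsf F_\Delta\iota)_n=\Delta\sum_{t\in\mathcal T,\ t\le n-2}\beta_{t+1}\Gamma_{t+2,n}\le2\bar\beta\Delta\sum_{t<n}\beta_t\Gamma_{t+1,n}\le2\bar\beta.$$

Because $\alpha_t=c_\alpha\beta_t$, we have $p=\mathsf F_{c_\alpha}\iota$. Hence $\mathsf F_\Delta p=\mathsf F_{c_\alpha}\mathsf F_\Delta\iota$ also takes values in $[0,2\bar\beta]$.

The sequence $\Delta V_{1,n}$ is $\mathsf F_\Delta$ applied to the first coordinate of the bracket in (B.10). By (B.6) and the last two bounds,

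$$\Delta V_{1,n}\ge\frac{1-\lambda}{128}\,\Delta\sum_{t\in\mathcal T,\ t<n}\beta_t\Gamma_{t+1,n}-O(\bar\beta).$$

Average over $n$ and use $G_{t+1}\ge G_{t+2}/2$. This gives

$$\Delta\,\mathbb E[Z_T\bar\theta_1]\ge\frac{1-\lambda}{256}\,\Delta\sum_{t\in\mathcal T}\beta_tG_{t+2}-O(\bar\beta).\tag{B.11}$$

**Part (5): putting the bounds together.** If $G_0\ge1/2$, then (B.7) gives a bias of at least $1/8$, and (B.1) holds.

Otherwise, start from the identity $\Delta\sum_{t<n}\beta_t\Gamma_{t+1,n}=1-\Gamma_{0,n}$. Discard the term $t=n-1$ and the early terms, whose step sizes total at most 18. Use $\Gamma_{t+1,n}\le\Gamma_{t+2,n}$ and average over $n$. This gives

$$\sum_{t\in\mathcal L}\beta_tG_{t+2}\ge\frac{1-G_0}\Delta-18\ge\frac1{4\Delta}.$$

So one of $\mathcal L\setminus\mathcal T$ and $\mathcal T$ contributes at least $1/(8\Delta)$ to this sum.

If it is $\mathcal L\setminus\mathcal T$, then (B.7), $G_k\le1$ and Cauchy–Schwarz give

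$$\tfrac12-\mathbb E\bar\theta_1\ge c_1\bar\beta\sum_{t\in\mathcal L\setminus\mathcal T}(\beta_tG_{t+2})^2\ge\frac{c_1\bar\beta}{64\Delta^2T}.$$

If it is $\mathcal T$, then for small $\bar\beta$, (B.11) gives $\mathbb E[Z_T\bar\theta_1]\ge c_1/\Delta$. Since $\mathbb EZ_T=0$ and $\mathbb EZ_T^2\le T$,

$$\mathrm{Var}(\bar\theta_1)\ge\frac{c_1^2}{\Delta^2T}\ge c_1^2\min\Big\{1,\frac1{\Delta^4T^2}\Big\}.$$

This proves (B.1) in every case.

Finally, suppose that $\beta_t$ is non-increasing. Its values along $\mathcal T$ then decrease by a factor of at least $1/\bar\beta$ each time, so $\sum_{t\in\mathcal T}\beta_t\le1<1/(8\Delta)$. The variance case cannot occur. The bound then follows from (B.7) alone, which concerns the bias and allows arbitrary $\alpha_t\in[0,1]$. ∎

### B.2 Proof of Proposition 1

**Part (1): upper bound.** Constants depend on $\lambda$ and $\tau$. The estimator knows $\Phi$, so it can work in $E$ as in Section 3.1. Let $\bar z=\frac1T\sum_{t<T}z_t$ and

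$$\hat H=-\frac1T\sum_{t<T}(z_t-\bar z)g_t^\top,\qquad\hat b=\frac1T\sum_{t<T}(z_t-\bar z)\mathcal R(s_t).$$

Let $\hat\theta$ be the projection of $\hat H^{-1}\hat b$ onto the unit ball, or zero if $\hat H$ is singular. Its error is at most 2, so we may assume $T\ge1/\Delta$.

We have $\hat b-\hat H\theta^*=\frac1T\sum_t(z_t-\bar z)\delta_t^*$. Let $K=\Sigma^{-1/2}$, so that $\|K\|_{\rm op}^2\le2/\Delta$. Apply Lemma 2(b) with $K_t=K/T$ and with $h_t$ equal to $1$, $g_t/2$ and $\delta_t^*/3$ in turn. The first choice controls $K(\bar z-Lm)$. We obtain

$$\mathbb E\|K(\hat H-H)\|_F^2+\mathbb E\|K(\hat b-\hat H\theta^*)\|^2\lesssim\frac dT+\frac1{\Delta T^2}\lesssim\frac dT.$$

By Lemma 1, $\|KHx\|\ge x^\top Hx/\|x\|_\Sigma\ge c\sqrt\Delta\,\|x\|$. On the event $\|K(\hat H-H)\|_F\le c\sqrt\Delta/2$, the matrix $\hat H$ is therefore invertible, and

$$\|\hat\theta-\theta^*\|\lesssim\Delta^{-1/2}\|K(\hat b-\hat H\theta^*)\|.$$

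By Markov's inequality, the complementary event has probability $\lesssim d/(\Delta T)$. Hence $\mathbb E\|\hat\theta-\theta^*\|^2\lesssim d/(\Delta T)$.

**Part (2): lower bound.** Let $h=\frac18\min\{\Delta,d/T\}^{1/2}$. For $\nu\in\{\pm1\}^d$, draw states $(i,\chi,R)$ independently as follows. The pair $(i,\chi)$ is uniform on $\{1,\dots,d\}\times\{\pm1\}$. Given this pair, $R$ is Bernoulli with mean $\frac12+h\nu_i\chi$. The reward is $R$, and the feature vector is $\sqrt{d\Delta}\,\chi$ times the $i$-th unit vector.

Then $E=\mathbb R^d$, $H=\Sigma=\Delta I$ and $\theta^*=h\nu/\sqrt{d\Delta}$. All these problems belong to $\mathcal M(d,\Delta)$.

Suppose $\nu$ and $\nu'$ differ in one coordinate. The Kullback–Leibler divergence between the laws of the data is at most

$$\frac{T+1}d\cdot\frac{4h^2}{1/4-h^2}\le\frac9{16}.$$

By Pinsker's inequality, their total variation distance is at most $3/5$.

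Assouad's lemma [21, Theorem 2.12] states that if neighboring laws are within total variation $v$, every estimator of $\nu$ makes at least $d(1-v)/2$ sign errors in expectation, for some $\nu$. Apply it to the signs of $\hat\theta$. Each sign error costs at least $h/\sqrt{d\Delta}$ in $\ell_1$ distance. Therefore, for some $\nu$,

$$\mathbb E\|\hat\theta-\theta^*\|\ge\frac{\mathbb E\|\hat\theta-\theta^*\|_1}{\sqrt d}\ge\frac h{5\sqrt\Delta}=\frac1{40}\min\Big\{1,\frac d{\Delta T}\Big\}^{1/2}.$$

Squaring and applying Jensen's inequality completes the proof. ∎
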